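\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label={\rm\arabic*)}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bf Assessing risks with infinite means:\\ relative Expected Shortfall and the Pareto barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study which losses, integrable or not, can receive a finite value from a law-invariant convex risk measure. The measure may equal $\pm\infty$ elsewhere, and it is required to be continuous from below under bounded changes of the loss. On such changes it always has a Kusuoka representation by differences of integrated quantiles. If any such measure exists, then a relative Expected Shortfall extends to one. For densities that cannot drop faster than a power, this happens if and only if the distribution has no Pareto-type mixture component, a condition met by many infinite-mean losses. Without regularity the answer can be arithmetic: for the St.~Petersburg loss with ratio $r$, such a measure exists exactly when $r$ is transcendental. Finally, if values in a totally ordered vector space are allowed, all law-invariant convex risk measures extend from bounded losses to a solid law-invariant space exactly when that space contains no Pareto variable of index one.

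\section{Introduction}

Much of the theory of capital requirements concerns law-invariant convex risk measures, the best known of which is the Expected Shortfall (ES). Yet some losses are modelled with infinite means, operational losses being the standard example (Ne\v{s}lehov\'a et al., 2006). Several results suggest that the theory cannot reach them:
\begin{itemize}
\item A solid rearrangement-invariant space that carries a real-valued convex risk measure consists of integrable variables (Delbaen, 2009).
\item The canonical domain of law-invariant convex risk measures is $L^1$ (Filipovi\'c and Svindland, 2012).
\item Averaging independent infinite-mean Pareto losses makes them stochastically larger (Chen et al., 2025). For later developments, see Liu and Mao (2026) and Miao et al.\ (2026).
\end{itemize}

Wei and Zitikis (2023) found a sign pointing the other way. For cumulative distribution functions (cdf's) $F$ and $G$ with left-continuous quantile functions $F^{-1}$ and $G^{-1}$, they showed that the gap between an integrated quantile difference and an integrated cdf difference equals
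\begin{equation}\label{gap}
\Gamma_p^*(F,G)=\int_{F^{-1}(p)}^{G^{-1}(p)}\big(p-G(x)\big)\dd x .
\end{equation}
This is finite for all $F$, $G$ and $p\in(0,1)$, and they suggested that the fact might lead to ES-type risk measures for infinite-mean risks. Our aim is to find out how far such a theory can go.

There is an obvious candidate. Given a benchmark loss $X\sim F$, a loss $Y\sim G$ and $p\in[0,1)$, define the \emph{relative ES} by
\begin{equation}\label{rel}
\ES_p(Y\mid X)=\frac1{1-p}\int_p^1\big(G^{-1}(u)-F^{-1}(u)\big)\dd u
\end{equation}
whenever the integral converges absolutely. For integrable losses this is $\ES_p(Y)-\ES_p(X)$, the difference underlying the benchmark-adjusted ES of Burzoni et al.\ (2022). The difficulty is to decide whether \eqref{rel}, or anything else, still rewards diversification when the means are infinite.

To pose the question we need some notation. Let $L^0$ be the set of real random variables on a standard atomless probability space. A \emph{copy} of $X$ is any variable with the law of $X$; independence is never implied. Weights $\lambda_i$ are positive and sum to $1$. By a \emph{risk measure} we mean a map $\rho:L^0\to[-\infty,\infty]$ such that
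\begin{itemize}
\item[(L)] $\rho(Y)$ depends only on the law of $Y$;
\item[(M)] $\rho(Y)\le\rho(Y')$ if $Y\le Y'$;
\item[(T)] $\rho(Y+c)=\rho(Y)+c$ for $c\in\R$;
\item[(C)] $\rho(\lambda_1Y_1+\lambda_2Y_2)\le\lambda_1\rho(Y_1)+\lambda_2\rho(Y_2)$ if $\rho(Y_1),\rho(Y_2)<\infty$.
\end{itemize}
Let $\cC(X)$ consist of all $Y\sim G$ for which $G^{-1}-F^{-1}$ is bounded. Equivalently, $Y$ is a copy of $X$ plus a bounded variable. A risk measure that is finite at $X$ is finite on $\cC(X)$. We call $X$ \emph{assessable} if some risk measure is finite at $X$ and continuous from below on this class:
\begin{itemize}
\item[(B)] $\rho(Y+W_n)\to\rho(Y)$ whenever $Y\in\cC(X)$ and bounded $W_n$ increase to $0$.
\end{itemize}
Every integrable loss is assessable, by the ordinary ES. We prove the following:
\begin{enumerate}
\item Kusuoka's representation holds on $\cC(X)$ for every $X$. Moreover, $X$ is assessable if and only if the relative ES extends from $\cC(X)$ to a risk measure (Theorems~\ref{th-rep} and~\ref{th-univ}).
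\item Up to a bounded random change of scale, the only obstacle to assessability is a Pareto-type mixture component (Theorem~\ref{th-par}). Under a mild condition on the density, this gives a necessary and sufficient criterion.
\item For irregular laws the order of magnitude of the tail does not decide the matter. The St.~Petersburg loss with ratio $r$ is assessable exactly when $r$ is transcendental (Theorem~\ref{th-pete}).
\item On solid law-invariant vector spaces, with values in a totally ordered vector space, convex and coherent risk measures exist exactly as long as the Pareto law of index one is excluded (Theorem~\ref{th-space}).
\end{enumerate}

Several earlier ideas enter. Simons (1977) showed that the mean of a sum of three non-integrable variables need not be determined by their marginals, and Puccetti et al.\ (2019) studied this for constant sums. Seidenfeld et al.\ (2009) used St.~Petersburg variables to set indifference between equidistributed payoffs against strict dominance. Cs\"org\H{o} and Simons (2006) compared pools of independent St.~Petersburg games through integrated differences of cdf's, and algebraic parameters appear in Kevei's (2007) extension of their work. In the linear setting, the special role of the function $1/s$, and of the harmonic sequence, is known from the theory of symmetric functionals and traces (Figiel and Kalton, 2002; Dykema et al., 2004). Kalton and Sukochev (2008) described convex hulls of rearrangements up to a factor $1-\varepsilon$. Such a factor moves an infinite-mean loss by an infinite amount of ES, so that description cannot decide assessability.

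Section~\ref{found} contains the results on individual losses. Section~\ref{stats} shows that the relative ES can be estimated at the usual rate from paired data, and Section~\ref{spaces} treats spaces of losses. Section~\ref{concl} concludes. All proofs are in Appendix~\ref{proofs}.

\section{Foundational results}\label{found}

We begin with a representation that holds for every tail. When $X=0$, it is the theorem of Kusuoka (2001) and Frittelli and Rosazza Gianin (2005), and (B) is then automatic (Jouini et al., 2006).

\begin{theorem}\label{th-rep}
Let $X\in L^0$. A map $\rho:\cC(X)\to\R$ satisfies {\rm(L)}, {\rm(M)}, {\rm(T)} and {\rm(B)}, and satisfies {\rm(C)} whenever $Y_1-Y_2$ is bounded, if and only if
\begin{equation}\label{kus}
\rho(Y)=\sup_\mu\bigg\{\int_{[0,1)}\ES_p(Y\mid X)\,\mu(\dd p)-\beta(\mu)\bigg\},\qquad Y\in\cC(X),
\end{equation}
where $\mu$ runs through the probability measures on $[0,1)$, and $\beta$ takes values in $(-\infty,\infty]$ and has a finite infimum.
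\end{theorem}

To illustrate, let $X$ have the Lomax tail $\P(X>t)=(1+t)^{-\alpha}$, and let $Y=X-(X-d)^+\wedge l$ be the loss retained after buying a reinsurance layer of width $l$ above $d\ge F^{-1}(p)$. Then
\[
\ES_p(Y\mid X)=-\frac1{1-p}\int_d^{d+l}(1+t)^{-\alpha}\dd t ,
\]
which is finite for every $\alpha>0$. By Theorem~\ref{th-rep}, minimizing the relative ES over a convex set of bounded hedges is a convex problem, however heavy the tail is.

Full convexity is a stronger requirement, because two copies of $X$ can differ by an unbounded amount. The next theorem shows that it holds either for all the functionals \eqref{kus} or for none.

\begin{theorem}\label{th-univ}
For every $X\in L^0$, the following statements are equivalent:
\begin{enumerate}
\item $X$ is assessable.
\item For some $p\in(0,1)$, the map $\ES_p(\,\cdot\mid X)$ extends from $\cC(X)$ to a risk measure.
\item Every functional \eqref{kus} extends from $\cC(X)$ to a risk measure.
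\item Whenever $X_0,\dots,X_n$ are copies of $X$ and
\begin{equation}\label{Z}
Z=\sum_{i=1}^n\lambda_iX_i^+-X_0^+
\end{equation}
is bounded from below, we have $\E(Z)\le0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The value $-\infty$ cannot be avoided. If $\rho(0)$ is finite, then \eqref{kus} with benchmark $0$ gives $\rho(W)\ge\rho(0)+\E(W)$ for bounded $W$. Hence a risk measure that is finite at an infinite-mean loss $X\ge0$ equals $-\infty$ on $L^\infty$. It measures capital relative to a benchmark, and every bounded loss is infinitely better than that benchmark. There is thus no conflict with Delbaen's theorem.
\end{remark}

We now look for the feature of the distribution that decides statement~4). Say that $X$ has a \emph{Pareto component} if there is a measure $\nu$, not exceeding the law of $X$ on any set, such that
\begin{equation}\label{comp}
2\,\nu\big((2t,\infty)\big)\ge\nu\big((t,\infty)\big)>0\qquad\text{for all large }t.
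\end{equation}
Inequality \eqref{comp} is a tail version of the subscalability of Vincent (2025). A loss has a Pareto component if its tail is regularly varying with index $-\alpha>-1$, or if it has a density that eventually exceeds $c/t^2$ for some $c>0$. In what follows, $V$ is uniform on $(0,1)$ and independent of everything else.

\begin{theorem}\label{th-par}
Let $X\in L^0$.
\begin{enumerate}
\item If $X$ has a Pareto component, then $X$ is not assessable. In fact, there are copies of $X$ with $(X_1+X_2)/2\ge X_0$, the inequality being strict with positive probability.
\item If $X$ is not assessable, then $N^VX$ has a Pareto component for some constant $N>1$.
\end{enumerate}
\end{theorem}

The two parts differ only by the bounded factor $N^V$, which does not matter when the density cannot drop abruptly.

\begin{corollary}\label{cor-dens}
Suppose that, for some $t_0,K>0$, the loss $X$ has a density $f$ on $(t_0,\infty)$ with
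\begin{equation}\label{reg}
f(s)\le Kf(t)\qquad\text{whenever }t_0<s\le t\le2s.
\end{equation}
Then the following statements are equivalent:
\begin{enumerate}
\item $X$ is not assessable.
\item $X$ has a Pareto component.
\item The average of some two copies of $X$ is strictly larger than $X$ in the usual stochastic order.
\item Some convex combination of finitely many copies of $X$ is strictly larger than $X$ in that order.
\end{enumerate}
If $f$ is regularly varying, they are also equivalent to $\liminf_{t\to\infty}t\,\P(X>t)>0$.
\end{corollary}

Under \eqref{reg}, therefore, exactly one of two things happens. Either diversification can be strictly harmful under some dependence structure, or the relative ES extends to a risk measure. The Lomax loss is assessable exactly when $\alpha>1$. A loss with the tail $1/(t\log t)$ is also assessable, although its mean is infinite. The next corollary needs no regularity.

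\begin{corollary}\label{cor-gen}
Let $X\in L^0$.
\begin{enumerate}
\item If $\liminf_{t\to\infty}t\,\P(X>t)=0$, then $X$ is assessable.
\item The loss $RX$ is assessable for every joint law of $(R,X)$ in which $R>0$ is bounded away from $0$ and $\infty$ if and only if no $N^VX$, $N>1$, has a Pareto component.
\item There is an assessable loss $X'\ge X$.
\end{enumerate}
\end{corollary}

By part~3), a heavier tail can restore assessability. It is natural to ask whether the factor $N^V$ in Theorem~\ref{th-par} hides anything of substance. It does, already for the oldest infinite-mean model.

\begin{theorem}\label{th-pete}
Let $r>1$ and $\P(X=r^k)=(r-1)r^{-k}$ for $k=1,2,\dots$. Then $X$ is assessable if and only if $r$ is transcendental.
\end{theorem}

All these losses satisfy $1\le t\,\P(X>t)<r$ for $t\ge1$. Nevertheless, the relative ES extends to a risk measure for $r=e$ and $r=\pi$, and does not for $r=2$ or $r=\sqrt2$. The proof uses a derivation of a subfield of $\R$, in the spirit of Dehn's invariant in Hilbert's third problem. Since adding bounded noise leaves $\cC(X)$ unchanged, the same phenomenon occurs among losses with infinitely differentiable densities.

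\section{A detour into statistical inference}\label{stats}

The relative ES can be estimated whether or not $X$ is assessable. Let $(X_j,Y_j)$, $1\le j\le n$, be independent pairs distributed as $(X,Y)$, such as losses before and after a hedge. Let $\widehat{\ES}_{p,n}$ be \eqref{rel} evaluated at the two empirical cdf's. The next result combines the argument of Wei and Zitikis (2023) with Lemma~\ref{lem-conv} below.

\begin{corollary}\label{cor-clt}
Let $p\in(0,1)$ and $\E\big((Y-X)^2\big)<\infty$. If $F^{-1}$ and $G^{-1}$ are continuous at $p$, then
\[
\sqrt n\,\big(\widehat{\ES}_{p,n}-\ES_p(Y\mid X)\big)\to_d
\mathcal N\bigg(0,\frac{\mathrm{Var}\big((Y-G^{-1}(p))^+-(X-F^{-1}(p))^+\big)}{(1-p)^2}\bigg).
\]
\end{corollary}

No density is required, and neither $X$ nor $Y$ needs a finite moment of any order.

\section{Coherent risk measures on whole spaces of losses}\label{spaces}

So far a benchmark has been fixed. To compare all losses in a vector space on one scale, Delbaen's theorem forces us to allow infinitely large amounts of capital. The scale will be a totally ordered real vector space containing $\R$, in which axioms (L), (M), (T) and (C) keep their meaning. In particular, adding one unit of cash always strictly increases the risk.

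Call a vector space $\cX\subset L^0$ a \emph{model space} if it contains the constants, and contains $Y$ whenever $|Y|\le|X|$ for a copy $X$ of one of its members.

\begin{theorem}\label{th-space}
For every model space $\cX$, the following statements are equivalent:
\begin{enumerate}
\item $\cX$ contains no variable with the Pareto tail $\P(X>t)=1/t$, $t\ge1$.
\item Every member of $\cX$ is assessable.
\item There is a complete and transitive relation $\preceq$ on $\cX$ that ranks copies equally, respects the pointwise order, has convex sets $\{Y:Y\preceq X\}$, and satisfies $X\prec X+c$ for all $X\in\cX$ and $c>0$.
\item There is a totally ordered real vector space $\mathbb V\supset\R$ such that every $\rho:L^\infty\to\R$ satisfying {\rm(L)}, {\rm(M)}, {\rm(T)} and {\rm(C)} has an extension $\widetilde\rho:\cX\to\mathbb V$ with the same properties, which is positively homogeneous if $\rho$ is.
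\end{enumerate}
In statement~{\rm4)}, the extension of $\ES_p$ can be chosen so that $\widetilde{\ES}_p(Y)-\widetilde{\ES}_p(X)=\ES_p(Y\mid X)$ for all $X,Y\in\cX$ for which \eqref{rel} converges absolutely.
\end{theorem}

An example is the space of all $X$ with $t\,\P(|X|>t)\to0$, which is strictly larger than $L^1$. On this space the limit of truncated means, where it exists, is the generalized expectation of Kolmogorov and Titchmarsh. Our construction applies the same truncation to risk measures.

\section{Concluding notes}\label{concl}

The suggestion of Wei and Zitikis (2023) can be carried out at two levels. For bounded changes of a fixed loss, ES-type risk measures exist whatever the tail, and Theorem~\ref{th-rep} describes all those that satisfy (B). Convexity under arbitrary pooling also survives beyond finite means. For regularly varying densities, and for whole model spaces, it ends at the Pareto law of index one. In particular, for the Pareto and Lomax models with $\alpha\le1$ used in operational risk, no risk measure is finite and satisfies (B).

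For a single irregular distribution, statement~4) of Theorem~\ref{th-univ} is an exact criterion but not an explicit one, whereas Theorem~\ref{th-par} is explicit only up to a bounded factor. We have not closed this remaining gap. Theorem~\ref{th-pete} shows that a criterion closing it would have to distinguish algebraic from transcendental numbers.

\appendix
\section{Proofs}\label{proofs}

Every random variable can be written as its quantile function evaluated at a uniform variable. Every law on $\R^n$ can be realized on our probability space, so extra randomization is allowed in arguments that involve only joint laws. We write $Q_Y$ for the quantile function of $Y$, and $T_ty=(-t)\vee(y\wedge t)$.

The formula $J(u)=\int_{[0,u]}(1-p)^{-1}\mu(\dd p)$ is a bijection between probability measures $\mu$ on $[0,1)$ and non-decreasing right-continuous probability densities $J$ on $(0,1)$. For $Y\in\cC(X)$, Fubini's theorem gives
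\[
L_\mu(Y):=\int_{[0,1)}\ES_p(Y\mid X)\,\mu(\dd p)=\int_0^1J\,(Q_Y-Q_X)\,\dd u .
\]
We first establish two lemmas. The first converts integrated quantiles into expectations without any moments of the losses themselves.

\begin{lemma}\label{lem-conv}
Let $X\sim F$, $Y\sim G$, $\E|Y-X|<\infty$, $p\in(0,1)$ and $a=F^{-1}(p)$. For every $z\in\R$,
\[
(1-p)\ES_p(Y\mid X)=(1-p)(z-a)+\E\big((Y-z)^+-(X-a)^+\big)-\int_{G^{-1}(p)}^z\big(G(x)-p\big)\dd x ,
\]
and the last integral is non-negative.
\end{lemma}

\begin{proof}
For bounded $Y$ we have (Rockafellar and Uryasev, 2002; Wei and Zitikis, 2023)
\begin{equation}\label{ru}
\int_p^1G^{-1}(u)\dd u=(1-p)z+\E\big((Y-z)^+\big)-\int_{G^{-1}(p)}^z\big(G(x)-p\big)\dd x .
\end{equation}
Indeed, equality holds at $z=G^{-1}(p)$, and the right-hand side does not depend on $z$. Apply \eqref{ru} to $T_tY$ at $z$ and to $T_tX$ at $a$, subtract, and let $t\to\infty$. Dominated convergence applies because $T_t$ is a contraction and $\int_0^1|G^{-1}-F^{-1}|\dd u=\int|G-F|\dd x\le\E|Y-X|$. The sign of the last integral follows because $G(x)\ge p$ if and only if $x\ge G^{-1}(p)$.
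\end{proof}

\begin{lemma}\label{lem-hl}
Let $Y\in L^0$, and let $J$ be a non-decreasing probability density on $(0,1)$. The map $W\mapsto\int_0^1J\,(Q_{Y+W}-Q_Y)\dd u$ is convex on $L^\infty$. If $Y=Q_Y(U)$ with $U$ uniform, its value is at least $\E(J(U)W)$.
\end{lemma}

\begin{proof}
For bounded $B$, the Hardy--Littlewood inequality says that $\int_0^1JQ_B\dd u$ is the maximum of $\E(J(U')B)$ over uniform $U'$. This gives both claims with $T_tY$ in place of $Y$. The functions $Q_{T_tY+W}-Q_{T_tY}$ are bounded by $\|W\|_\infty$ and converge almost everywhere to $Q_{Y+W}-Q_Y$, so we may let $t\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th-rep}]
Each $L_\mu$ has the listed properties, by Lemma~\ref{lem-hl} and dominated convergence. They pass to the supremum \eqref{kus}, which is finite because $|L_\mu(Y)|\le\sup|Q_Y-Q_X|$.

Conversely, let $\rho$ have these properties and put
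\[
\beta(\mu)=\sup_{Y\in\cC(X)}\{L_\mu(Y)-\rho(Y)\}\ge-\rho(X).
\]
Then $\rho$ is at least the right-hand side of \eqref{kus}. To prove the opposite bound, fix $Y\in\cC(X)$ and $\varepsilon>0$. The map $\varphi(W)=\rho(Y+W)$ on $L^\infty$ is convex, monotone, cash-additive and continuous from below. Hence (F\"ollmer and Schied, 2016, Theorem~4.33)
\[
\varphi(W)=\sup_{D\in L^1}\{\E(DW)-\varphi^*(D)\},
\]
where the conjugate $\varphi^*$ is convex, lower semicontinuous, finite only on probability densities, and has the finite infimum $-\varphi(0)$. By Br{\o}ndsted and Rockafellar (1965), a proper lower semicontinuous convex function on a Banach space that is bounded from below has subgradients of arbitrarily small norm. Thus $\varphi^*$ has, at some density $D$, a subgradient $W_0$ with $\|W_0\|_\infty\le\varepsilon$. This $D$ attains the supremum defining $\varphi(W_0)$. With $Y'=Y+W_0$ we get
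\begin{equation}\label{sub}
\rho(Y'+W)\ge\rho(Y')+\E(DW)\qquad\text{for all }W\in L^\infty .
\end{equation}

We claim that $Y'$ and $D$ are comonotonic. Otherwise there are events $A$ and $B$ of equal positive probability, on which $Y'$ is bounded, such that $\sup_AY'<\inf_BY'$ and $\inf_AD>\sup_BD$. Interchange the conditional laws of $Y'$ on $A$ and on $B$, leaving $Y'$ unchanged elsewhere. This produces a copy $Y'+W$ of $Y'$, where $W$ is bounded, has mean zero, is positive on $A$, negative on $B$, and zero elsewhere. Then $\E(DW)>0$, which contradicts \eqref{sub} and (L).

Hence $Y'=Q_{Y'}(U)$ and $D=J(U)$ for one uniform $U$ and a non-decreasing density $J$. Let $\mu$ correspond to $J$. For any $Y''\in\cC(X)$, bound \eqref{sub} with $W=Q_{Y''}(U)-Y'$ reads
\[
\rho(Y'')\ge\rho(Y')+L_\mu(Y'')-L_\mu(Y').
\]
Therefore $\beta(\mu)=L_\mu(Y')-\rho(Y')<\infty$, and so $L_\mu(Y)-\beta(\mu)\ge\rho(Y)-2\varepsilon$. This proves \eqref{kus}.
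\end{proof}

For copies $X_0,\dots,X_n$ of $X$ and $a\in\R$, put
\[
Z_a=\sum_{i=1}^n\lambda_i(X_i-a)^+-(X_0-a)^+ .
\]
Since $x\mapsto(x-a)^+-x^+$ is bounded, $Z_a-Z$ is bounded and has mean zero. Statement~4) of Theorem~\ref{th-univ} is thus unchanged if $Z$ is replaced by $Z_a$.

\begin{proof}[\bf Proof of Theorem~\ref{th-univ}]
Clearly 3) implies 2), and 2) implies 1) by Theorem~\ref{th-rep}.

\emph{Statement {\rm4)} implies {\rm3)}.} Let $\rho$ be given by \eqref{kus}. We first show that
\begin{equation}\label{jensen}
\rho(Y_0)\le\sum_{i=1}^n\lambda_i\rho(Y_i)\qquad\text{if }Y_0,\dots,Y_n\in\cC(X)\text{ and }Y_0\le\sum_{i=1}^n\lambda_iY_i .
\end{equation}
Choose copies $X_i$ of $X$ with $Y_i-X_i$ bounded. Fix $p\in(0,1)$, and put $a=Q_X(p)$, $z_i=Q_{Y_i}(p)$ for $i\ge1$, and $z_0=\sum_{i\ge1}\lambda_iz_i$. The variables $B_i=(Y_i-z_i)^+-(X_i-a)^+$ are bounded, and Lemma~\ref{lem-conv} gives
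\begin{equation}\label{defect}
(1-p)\Big(\ES_p(Y_0\mid X)-\sum_{i\ge1}\lambda_i\ES_p(Y_i\mid X)\Big)\le\E\Big(B_0-\sum_{i\ge1}\lambda_iB_i\Big).
\end{equation}
Since $(Y_0-z_0)^+\le\sum_{i\ge1}\lambda_i(Y_i-z_i)^+$, we have $B_0-\sum_{i\ge1}\lambda_iB_i\le Z_a$. Thus $Z_a$ is bounded from below, and by 4) both sides of \eqref{defect} are non-positive. Letting $p\downarrow0$ covers $p=0$. Integrating with respect to $\mu$, subtracting $\beta(\mu)$ and taking suprema, we obtain \eqref{jensen}.

For $Y\in L^0$, let $\bar\rho(Y)$ be the infimum of $\sum_i\lambda_i\rho(Y_i)$ over all finite convex combinations $\sum_i\lambda_iY_i$ of members of $\cC(X)$ that dominate a copy of $Y$, with $\inf\emptyset=\infty$. By \eqref{jensen}, $\bar\rho=\rho$ on $\cC(X)$. Properties (L), (M) and (T) are immediate. For (C), take a pair $(Y,Y')$ and a dominating combination for each coordinate. Realize the pair, and draw the terms of the two combinations from their conditional laws given $Y$ and given $Y'$. Any weighted average of the two combinations then dominates the same weighted average of $Y$ and $Y'$, which proves (C).

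\emph{Statement {\rm1)} implies {\rm4)}.} Let $\rho$ be finite at $X$ and satisfy (B). By Theorem~\ref{th-rep}, it has the form \eqref{kus} on $\cC(X)$, and $\inf\beta=-\rho(X)$. Suppose that $Z\ge-C$ with $C\ge0$, and that $\E(Z)\in(0,\infty]$. Then $X$ is unbounded from above.

We move the gain $\E(Z)$ into the far tail. Fix $t>0$ and put $A=\{X_0>t\}$. The events $A\cap\{X_i\le t\}$ and $A^c\cap\{X_i>t\}$ have the same probability. On the first of them, let $X_i'$ have the conditional law of $X_i$ given the second. Put $X_i'=X_i$ on $A\cap\{X_i>t\}$ and $X_i'=X_0$ on $A^c$. Each $X_i'$ is a copy of $X$. The variable $Z'=\sum_{i\ge1}\lambda_iX_i'-X_0$ vanishes on $A^c$, and $Z'\ge Z\ge-C$ on $A$. Moreover,
\begin{align*}
\E(X_i'-X_i^+;A)&=\E(X_i^+;A^c,X_i>t)-\E(X_i^+;A,X_i\le t)\\
&=\E(X_i^+;A^c)-\E(X_i^+;X_i\le t)=\E(X_i^+-X_0^+;A^c),
\end{align*}
where all subtracted terms are finite. Hence $\E(Z')=\E(Z;A)+\E(Z;A^c)=\E(Z)$.

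Write $X_0=F^{-1}(U)$, so that $A=\{U>F(t)\}$. Take any $\mu$ with $\beta(\mu)<\infty$ and the corresponding $J$. For $M>0$, the axioms and Lemma~\ref{lem-hl} give
\[
\rho(X)\ge\rho(X_0+Z'\wedge M)\ge\E\big(J(U)(Z'\wedge M)\big)-\beta(\mu).
\]
Let $M\to\infty$. Since $Z'+C\one_A$ is non-negative and vanishes off $A$, we obtain, for $t$ so large that $J(F(t))>0$,
\[
\rho(X)+\beta(\mu)\ge J(F(t))\,\E(Z)-C\int_{F(t)}^1J(u)\dd u .
\]
As $t\to\infty$, the integral vanishes and $J(F(t))\to J(1-)\ge1$. Thus $\rho(X)+\beta(\mu)\ge\E(Z)>0$ for all $\mu$, contrary to $\inf\beta=-\rho(X)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th-par}]
\emph{Part {\rm1)}.} Write $\bar\nu(t)=\nu((t,\infty))$, and let \eqref{comp} hold for $t\ge t_0>0$. Put $s_0=\bar\nu(t_0)$ and $x(s)=\inf\{t\ge t_0:\bar\nu(t)\le s\}$ for $0<s<s_0$. Then $x(s)>t_0$. If $t_0\le t<x(s)$, then $\bar\nu(t)>s$, hence $\bar\nu(2t)>s/2$, and so $x(s/2)>2t$. Therefore $x(s/2)\ge2x(s)$.

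With probability $s_0$, draw $S$ uniformly from $(0,s_0)$, put $X_0=x(S)$, and let $(X_1,X_2)$ be the pair $\big(x(S/2),x(s_0-S/2)\big)$ in random order. On this event, each of the three variables is distributed according to the restriction of $\nu$ to $(t_0,\infty)$. Otherwise, let $X_0=X_1=X_2$ be drawn from the remaining part of the law of $X$. The three variables are copies of $X$, and
\begin{equation}\label{two}
\frac{X_1+X_2}2-X_0\ge\frac{t_0}2\quad\text{with probability }s_0,
\end{equation}
while the difference is zero otherwise. This difference equals $Z$, so statement~4) of Theorem~\ref{th-univ} fails.

\emph{Part {\rm2)}.} By Theorem~\ref{th-univ}, there is a variable \eqref{Z} with $Z\ge-C$, $C\ge0$, and $\E(Z)>0$. Write $\xi_i=X_i^+$, and put
\[
N=\frac2{\min_i\lambda_i},\qquad m(t)=\P(t/N<X\le t).
\]
On $(0,\infty)$, the variable $N^VX$ has the density $m(t)/(t\log N)$. Choose $M>0$ with $\E(Z\wedge M)>0$, and then $b\ge NM$ so large that
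\[
\gamma:=\E(Z\wedge M;\,N\xi_0\le b)-C\,\P(N\xi_0>b)>0 .
\]
Let $\phi$ be the locally absolutely continuous solution on $[b,\infty)$ of
\begin{equation}\label{ode}
t\phi'(t)=-\min\{\phi(t),m(t)\},\qquad\phi(b)=\frac{\gamma}{2b}.
\end{equation}
It exists because the right-hand side is measurable in $t$ and Lipschitz in $\phi$. By \eqref{ode}, $t\phi(t)$ is non-decreasing, so $\phi$ is positive and non-increasing. If $\phi(\infty)=0$, then the measure $-\phi'(t)\dd t/\log N$ on $(b,\infty)$ is dominated by the law of $N^VX$ and has the tail $\phi/\log N$. It is thus a Pareto component, and we are done.

Suppose instead that $\phi(\infty)>0$. Define
\[
B=\{t>b:m(t)<\phi(t)\},\qquad\sigma(t)=\exp\Big(-\int_{B\cap[0,t]}\frac{\dd s}s\Big),\qquad h(t)=t\sigma(t).
\]
The function $\sigma$ is non-increasing and equals $1$ on $[0,b]$. Since $th'=h\one_{B^c}$ almost everywhere, $h$ is non-decreasing. On $(b,\infty)$, equation \eqref{ode} gives $(h\phi)'=-\sigma m\one_B$. As $h(b)\phi(b)=\gamma/2$, it follows that
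\begin{equation}\label{dual}
\int_B\sigma(t)m(t)\dd t\le\frac\gamma2\qquad\text{and}\qquad\sup h\le\frac{\gamma}{2\phi(\infty)}<\infty .
\end{equation}

By the monotonicity of $\sigma$ and $h$, we have $h(y)\ge\sigma(\tau)(y\wedge\tau)$ for all $y,\tau\ge0$. Take $\tau=N(\xi_0\vee M)$. Then $\sigma(\tau)=\sigma(N\xi_0)$ because $NM\le b$, and $\lambda_i\tau\ge\xi_0+M$ for every $i$. Consequently,
\[
\sum_{i\ge1}\lambda_ih(\xi_i)\ge\sigma(N\xi_0)\min\Big\{\sum_{i\ge1}\lambda_i\xi_i,\;\xi_0+M\Big\}=\sigma(N\xi_0)\,(\xi_0+Z\wedge M).
\]
Since $h$ is bounded, the left-hand side has the finite mean $\E(\xi_0\sigma(\xi_0))$. Taking expectations and using Fubini's theorem, we get
\begin{align*}
\gamma\le\E\big(\sigma(N\xi_0)(Z\wedge M)\big)&\le\E\Big(\xi_0\big(\sigma(\xi_0)-\sigma(N\xi_0)\big)\Big)\\
&=\int_B\frac{\sigma(t)}t\,\E(\xi_0;\,\xi_0\le t<N\xi_0)\,\dd t\le\int_B\sigma(t)m(t)\dd t .
\end{align*}
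This contradicts \eqref{dual} and finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor-gen}]
If a loss $Y$ has a Pareto component, iterating \eqref{comp} gives $\liminf_{t\to\infty}t\,\P(Y>t)>0$. Since $\P(N^VX>Nt)\le\P(X>t)$ for $t>0$, part~1) follows from Theorem~\ref{th-par}.

In part~2), necessity follows by taking $R=N^V$. Conversely, let $1/K\le R\le K$ and suppose that $RX$ is not assessable. Then some $N^VRX$ has a Pareto component. Its density on $(0,\infty)$ is at most $\P(t/(NK)<X\le Kt)/(t\log N)$, which is a constant multiple of the density of $(NK^2)^VX/K$. The latter variable therefore has a Pareto component, and so does $(NK^2)^VX$.

For part~3), write $X=F^{-1}(U)$. Choose positive increasing $t_k\ge F^{-1}(1-e^{-k^2})$ with $t_{k+1}/t_k\to\infty$, and put $X'=t_k$ when $e^{-k^2}\le1-U<e^{-(k-1)^2}$, $k\ge1$. Then $X'\ge X$ and $\P(X'>t_k)=e^{-k^2}$. Suppose that $\nu$ is a Pareto component of $N^VX'$, with \eqref{comp} valid from $t_0>0$ on. It is carried by the intervals $[t_k,Nt_k]$, each of which meets at most $\log_2N+2$ of the intervals $(2^jt_0,2^{j+1}t_0]$. For large $k$, some point $2^jt_0$ lies in $(Nt_k,t_{k+1})$, and there
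\[
(4N)^{-k}\,\bar\nu(t_0)\le\bar\nu(2^jt_0)\le e^{-k^2}.
\]
This is impossible for large $k$, so $X'$ is assessable.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor-dens}]
By \eqref{reg}, for each $N$ there is $C_N$ with $\P(t/N<X\le t)\le C_Ntf(t)$ for all $t>Nt_0$. A Pareto component of $N^VX$, restricted to $(Nt_0,\infty)$ and multiplied by a small constant, is therefore a Pareto component of $X$. By Theorem~\ref{th-par}, 1) implies 2), and 2) implies 3), which trivially implies 4). Under 4), there is a copy $X_0\le\sum_{i\ge1}\lambda_iX_i$, with strict inequality on an event of positive probability. For sufficiently negative $a$, the variable $Z_a$ is then non-negative with positive mean, and 1) follows from Theorem~\ref{th-univ}.

Finally, let $f$ be regularly varying. If the lower limit of $t\,\P(X>t)$ is zero, Corollary~\ref{cor-gen} applies. If it is positive, the index of $f$ is at least $-2$. Then either $t^2f(t)\to\infty$ or, by Karamata's theorem, $t^2f(t)\sim t\,\P(X>t)$. In both cases $f(t)\ge c/t^2$ eventually for some $c>0$, which gives 2).
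\end{proof}

The proof of Theorem~\ref{th-pete} needs one more lemma.

\begin{lemma}\label{lem-blocks}
Let $r>1$ and $a_0,\dots,a_n\in\R$. There is an integer $L$ with the following property. For any integers $k_0,\dots,k_n$, the set $\{0,\dots,n\}$ splits into blocks and a possibly empty remainder such that
\begin{itemize}
\item each block $S$ satisfies $\sum_{i\in S}a_ir^{k_i}=0$ and $\max_Sk_i-\min_Sk_i\le L$;
\item each index $j$ in the remainder satisfies $r^{k_j}\le L\,\big|\sum_{i=0}^na_ir^{k_i}\big|$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a non-empty $I\subset\{0,\dots,n\}$. We claim that, for all large $L$ and all $(k_i)_{i\in I}$, either $I$ contains a non-empty block or $r^{\max_Ik_i}\le L|\sum_Ia_ir^{k_i}|$. Otherwise take counterexamples with $L\to\infty$, shifted so that $\max_Ik_i=0$. Along a subsequence, each $k_i$ is either constant or tends to $-\infty$. The constant ones form a non-empty set $S$, and $\sum_Sa_ir^{k_i}=\lim\sum_Ia_ir^{k_i}=0$. So $S$ is eventually a block, a contradiction. Now choose $L$ that works for every $I$, and remove blocks for as long as possible.
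\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th-pete}]
We check statement~4) of Theorem~\ref{th-univ}.

\emph{Let $r$ be transcendental.} Write $X_i=r^{K_i}$, $a_0=-1$ and $a_i=\lambda_i$, and let $Z=\sum_{i=0}^na_ir^{K_i}$ be bounded from below. For the event $A_t=\{\max_{0\le i\le n}X_i\le t\}$ we have
\[
\E(Z;A_t)\le\E(X_0;X_0\le t)-\E(X_0;A_t)\le nt\,\P(X>t)\le nr .
\]
Hence $Z$ is integrable.

The field $\mathbb Q(r,a_1,\dots,a_n)$ has a derivation $\partial$ with $\partial r=r$, that is, an additive map of the field into itself satisfying $\partial(xy)=x\,\partial y+y\,\partial x$. Indeed, $r$ belongs to a transcendence basis, a derivation can be prescribed freely on such a basis, and in characteristic zero derivations extend to algebraic extensions. For integers $M\ge1$, put
\[
R_M=\frac1M\sum_{i=0}^n\big(a_i(M-K_i)-\partial a_i\big)\,r^{K_i}\one\{K_i\le M\}.
\]
The $K_i$ have the same law, and $\sum_ia_i=0$ implies $\sum_i\partial a_i=0$. Thus $\E(R_M)=0$.

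Split the indices by applying Lemma~\ref{lem-blocks} to $(K_0,\dots,K_n)$. For a block $S$, applying $\partial$ to the equation $\sum_Sa_ir^{K_i}=0$ gives $\sum_S(\partial a_i+K_ia_i)r^{K_i}=0$. So a block contributes nothing to $R_M$ if all its $K_i$ are at most $M$, and trivially nothing if they all exceed $M$. The other blocks contribute, in absolute value, at most
\[
\frac1M\sum_{i=0}^n\big(L|a_i|+|\partial a_i|\big)\,r^{K_i}\one\{M-L<K_i\le M\}.
\]
The mean of this bound is $O(1/M)$ because $r^k\P(K_i=k)\le r-1$. The contribution of the remainder is bounded by $L|Z|\sum_i(|a_i|+|\partial a_i|)$ and converges to $Z$ as $M\to\infty$. By dominated convergence, $\E(Z)=\lim\E(R_M)=0$. Hence $X$ is assessable.

\emph{Let $r$ be algebraic}, with minimal polynomial $P$ of degree $d$. The real polynomial $g(x)=P(x)/\big((x-r)P'(r)\big)$ has degree $d-1$, and it satisfies $g(r)=1$ and $xg\equiv rg\pmod P$. In the space of real polynomials of degree less than $d$, place $g$ in the interior of a small simplex whose vertices $q_0,\dots,q_d$ have rational coefficients. Then $g=\sum_lm_lq_l$ with $m_l>0$, and $c_l:=q_l(r)>0$ if the simplex is small enough.

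The congruence
\[
\sum_lu_l\,xq_l\equiv\sum_lv_l\,q_l\pmod P
\]
is a system of linear equations in $(u,v)$ with rational coefficients, and $(m,rm)$ is a non-negative solution. The cone of non-negative solutions is generated by finitely many integer vectors. Therefore $(m,rm)=\sum_jw_j(u^j,v^j)$, a finite sum with $w_j>0$ and non-negative integer solutions $(u^j,v^j)$. Evaluating the congruence at $x=r$ gives
\begin{equation}\label{bal}
r\sum_lu_l^jc_l=\sum_lv_l^jc_l\qquad\text{for every }j.
\end{equation}

Put $w=\sum_jw_j$, and fix an integer $H\ge\max_{j,l}(u_l^j+v_l^j)$. Take $d+1$ groups of $H$ variables, those in group $l$ having the weight $c_l/(H\sum_{l'}c_{l'})$. Given $X_0=r^k$, choose $j$ with probability $w_j/w$. In group $l$, set $u_l^j$ randomly chosen members equal to $r^{k+1}$. If $k\ge2$, set $v_l^j$ other randomly chosen members equal to $r^{k-1}$. All other members equal $r^k$.

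A member of group $l$ moves up with probability $m_l/(wH)$ and, if $k\ge2$, down with probability $rm_l/(wH)$. Since $\P(X=r^k)=r\,\P(X=r^{k+1})$, the flows between neighbouring levels cancel, so every member is a copy of $X$. By \eqref{bal}, $Z=0$ when $k\ge2$. When $k=1$ there are only upward moves. Thus $Z\ge0$ and $\E(Z)>0$, and $X$ is not assessable.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor-clt}]
Let $F_n$ and $G_n$ be the empirical cdf's, and put $\psi_j=(Y_j-G^{-1}(p))^+-(X_j-F^{-1}(p))^+$. These variables are square-integrable because $Y-X$ is. Apply \eqref{ru} to $G_n$ at $G^{-1}(p)$ and to $F_n$ at $F^{-1}(p)$, and use Lemma~\ref{lem-conv} with $z=G^{-1}(p)$. We obtain
\[
(1-p)\big(\widehat{\ES}_{p,n}-\ES_p(Y\mid X)\big)=\frac1n\sum_{j=1}^n\big(\psi_j-\E(\psi_j)\big)-\Gamma_p^*(G,G_n)+\Gamma_p^*(F,F_n).
\]
For $x$ strictly between $F^{-1}(p)$ and $F_n^{-1}(p)$, the level $p$ lies between $F(x)$ and $F_n(x)$. Hence, as in Gribkova et al.\ (2025),
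\[
0\le\Gamma_p^*(F,F_n)\le|F_n^{-1}(p)-F^{-1}(p)|\,\sup_x|F_n(x)-F(x)|=o_{\P}(n^{-1/2}).
\]
The same holds for $G$, and the classical central limit theorem completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th-space}]
If 1) fails, then \eqref{two} with $t_0=s_0=1$ gives copies of a member of $\cX$ satisfying $(X_1+X_2)/2\ge X_0+1/2$. This rules out 2) and 3). Statement 4) implies 3), by ranking losses according to $\widetilde\rho$. It remains to derive 2) and 4) from 1).

For $Y\in\cX$ and an integer $m\ge1$, put
\[
I(Y,m)=\{t>m:t\,\P(|Y|>t)<1/m\}.
\]
This set is non-empty, since otherwise $m|Y|+m^2$ would dominate a variable with the tail $1/t$. Hence $\liminf_{t\to\infty}t\,\P(|Y|>t)=0$, and Corollary~\ref{cor-gen} gives 2).

Since $I(Y,m)\cap I(Y',m')\supset I(|Y|+|Y'|,m\vee m')$, some ultrafilter on $(0,\infty)$ contains all these sets. Along it, $t\to\infty$ and $t\,\P(|Y|>t)\to0$ for every $Y\in\cX$. For $Y,Y'\in\cX$ and $a,b\in\R$, put $S=|Y|+|Y'|+|aY+bY'|\in\cX$. No truncation occurs on $\{S\le t\}$, so along the ultrafilter
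\begin{equation}\label{lin}
\E\big|T_t(aY+bY')-aT_tY-bT_tY'\big|\le(1+|a|+|b|)\,t\,\P(S>t)\to0 .
\end{equation}

For a real function $g(k,t)$, let $\mathrm{LIM}\,g\in[-\infty,\infty]$ be its limit first in $t$ along this ultrafilter, and then in $k$ along a free ultrafilter on the positive integers. This is the limit along the product ultrafilter. Let $\mathbb V$ be the space of all such functions modulo those with $\mathrm{LIM}\,g=0$, ordered by declaring $[g]\le[g']$ when $\mathrm{LIM}(g-g')\le0$. It is a totally ordered real vector space that contains $\R$ as the constants.

Let $\rho:L^\infty\to\R$ satisfy (L), (M), (T) and (C). By Jouini et al.\ (2006) it satisfies (B), so it has the form \eqref{kus} with $X=0$ and with the $\beta$ constructed in the proof of Theorem~\ref{th-rep}. Define $\rho_k$ by replacing $\ES_p$ in that formula with $\ES_{p\wedge(1-1/k)}$. Then $\rho_k$ satisfies the four axioms and $|\rho_k(W)-\rho_k(W')|\le k\,\E|W-W'|$, and $\rho_k\uparrow\rho$ on $L^\infty$ by monotone convergence. If $\rho$ is positively homogeneous, then $\beta$ takes only the values $0$ and $\infty$, so $\rho_k$ is positively homogeneous too.

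Put $\widetilde\rho(Y)=[\rho_k(T_tY)]\in\mathbb V$. This map extends $\rho$ and satisfies (L) and (M). By \eqref{lin} and the Lipschitz bound, applied for each fixed $k$,
\[
\widetilde\rho(aY+bY')=\big[\rho_k(aT_tY+bT_tY')\big].
\]
Properties (T) and (C), and positive homogeneity where it applies, thus pass from $\rho_k$ to $\widetilde\rho$. This proves 4).

Finally, if $\rho=\ES_p$, then $\rho_k=\ES_p$ for all large $k$. By dominated convergence, $\ES_p(T_tY)-\ES_p(T_tX)\to\ES_p(Y\mid X)$ whenever \eqref{rel} converges absolutely. This gives the last assertion of the theorem.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Br{\o}ndsted, A. and Rockafellar, R.T. (1965). On the subdifferentiability of convex functions. \emph{Proceedings of the American Mathematical Society}, 16, 605--611.

Burzoni, M., Munari, C. and Wang, R. (2022). Adjusted Expected Shortfall. \emph{Journal of Banking and Finance}, 134, 106297.

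Chen, Y., Embrechts, P. and Wang, R. (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. \emph{Operations Research}, 73, 1336--1344.

Cs\"org\H{o}, S. and Simons, G. (2006). Pooling strategies for St Petersburg gamblers. \emph{Bernoulli}, 12, 971--1002.

Delbaen, F. (2009). Risk measures for non-integrable random variables. \emph{Mathematical Finance}, 19, 329--333.

Dykema, K., Figiel, T., Weiss, G. and Wodzicki, M. (2004). Commutator structure of operator ideals. \emph{Advances in Mathematics}, 185, 1--79.

Figiel, T. and Kalton, N. (2002). Symmetric linear functionals on function spaces. In \emph{Function Spaces, Interpolation Theory and Related Topics}, 311--332. De Gruyter, Berlin.

Filipovi\'c, D. and Svindland, G. (2012). The canonical model space for law-invariant convex risk measures is $L^1$. \emph{Mathematical Finance}, 22, 585--589.

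F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th edition. De Gruyter, Berlin.

Frittelli, M. and Rosazza Gianin, E. (2005). Law invariant convex risk measures. \emph{Advances in Mathematical Economics}, 7, 33--46.

Gribkova, N., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

Jouini, E., Schachermayer, W. and Touzi, N. (2006). Law invariant risk measures have the Fatou property. \emph{Advances in Mathematical Economics}, 9, 49--71.

Kalton, N. and Sukochev, F. (2008). Symmetric norms and spaces of operators. \emph{Journal f\"ur die reine und angewandte Mathematik}, 621, 81--121.

Kevei, P. (2007). Generalized $n$-Paul paradox. \emph{Statistics and Probability Letters}, 77, 1043--1049.

Kusuoka, S. (2001). On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3, 83--95.

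Liu, P. and Mao, T. (2026). Risk diversification for infinitely divisible distributions. arXiv:2609.25452.

Miao, Z., Chen, Y. and Li, H. (2026). Risk sharing for background risk models with infinite mean. arXiv:2611.27485.

Ne\v{s}lehov\'a, J., Embrechts, P. and Chavez-Demoulin, V. (2006). Infinite mean models and the LDA for operational risk. \emph{Journal of Operational Risk}, 1, 3--25.

Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. \emph{Journal of Theoretical Probability}, 32, 1482--1501.

Rockafellar, R.T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26, 1443--1471.

Seidenfeld, T., Schervish, M.J. and Kadane, J.B. (2009). Preference for equivalent random variables: a price for unbounded utilities. \emph{Journal of Mathematical Economics}, 45, 329--340.

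Simons, G. (1977). An unexpected expectation. \emph{Annals of Probability}, 5, 157--158.

Vincent, L. (2025). Diversification and stochastic dominance: when all eggs are better put in one basket. Preprint.

Wei, Y. and Zitikis, R. (2023). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. \emph{Insurance: Mathematics and Economics}, 111, 163--172. arXiv:2210.16880.

\endgroup
\end{document}
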